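\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\Real{\mathbb R}
\def\Cplx{\mathbb C}
\def\sgn{{\rm sgn}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Exact output synchronization of a network of uncertain nonlinear agents of relative degree one via continuous finite-dimensional regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether exact output synchronization of heterogeneous nonlinear agents can survive unstructured model uncertainty. The agents have relative degree one and bounded zero dynamics, and communicate over a fixed connected graph. Only bounds on their dimension, drift, high-frequency gain, initial outputs and tolerated tracking error are known. Two results are proved. First, a single continuous, time-invariant, finite-dimensional regulator makes the output of every such agent converge to the trajectory agreed on by a network of nonlinear reference generators, with all states bounded. It has one state more than the model-based regulator of Isidori, Marconi and Casadei, and under their hypotheses it withstands all locally Lipschitz perturbations that are small in the uniform norm. Convergence holds along every solution. It is shown to be uniform in the initial conditions, with the extra state preset, for periodic references and contracting zero dynamics with known Lipschitz bounds. Second, no locally Lipschitz finite-dimensional controller has this robustness: after almost any polynomial perturbation of high enough degree in one agent, bounded solutions can reach consensus only with vanishing output velocity.
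\end{abstract}

\section{Introduction}

Heterogeneous linear agents can agree on a nontrivial output only if each controlled agent contains a model of a common exosystem \cite{WSA}. Isidori, Marconi and Casadei \cite{IMC} turned this principle into a design for nonlinear agents. They synchronize $N$ copies of a nonlinear exosystem, and let each agent track its own copy by means of the regulator of \cite{MPI}. That regulator is continuous, in general not Lipschitz, and is computed from the equations of the agent. Related designs accommodate finitely many uncertain parameters, see e.g.\ \cite{ZCM}.

In the linear theory, the main reason for using an internal model is that the error still converges to zero after any small change of the plant matrices \cite{FW}. The nonlinear counterpart is robustness to small changes of the {\em functions} that define the agents. It was conjectured in \cite{BAMP} that finite-dimensional regulators cannot in general provide it, and \cite{BAM} exhibits a regulation problem in which no smooth finite-dimensional regulator withstands $C^0$-small perturbations. The designs known to us that cope with such uncertainty use a discontinuous vector field \cite{Xian}, gains that grow without bound \cite{LTS}, or an infinite-dimensional internal model \cite{APM}. The adaptive version of \cite{MPI} given in \cite{BBM} guarantees exact regulation when the unknown internal model lies in a finitely parametrized set, and approximate regulation otherwise.

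We show that the answer depends on the regularity of the controller. For agents of relative degree one with bounded zero dynamics and known a priori bounds, exact and robust synchronization is achievable with continuous, time-invariant, finite-dimensional controllers, which is the class used in \cite{IMC}. The regulator does not even require a nominal model. On the other hand, robust synchronization on a trajectory whose velocity does not tend to zero is impossible with locally Lipschitz controllers, and with H\"older controllers of exponent above $1/2$. This holds for every network of the form considered, for perturbations that are small together with their derivatives, and although the network is free to select its consensus trajectory.

The positive result is obtained in two steps. In the first, we show that the internal models of all agents with given Lipschitz bounds can be chosen in one compact convex set. This is a uniform version of the observer theorems of \cite{AP,MPI}. The set is infinite-dimensional, but one continuous curve fills it. In the second step, a scalar state moves along the curve, at a speed that depends on the tracking error and is too low for the correct model to be passed. Monotone searches through a set of controllers go back to \cite{Mar,Pom}, and the trapping mechanism is that of the nonuniform small-gain theorem of \cite{Tyu}. Here it is applied to a space of functions, in a loop that is not Lipschitz. The result is an existence theorem, and no claim is made on the speed of convergence.

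Section 2 states the problem and the form of the controllers. Section 3 constructs the curve of internal models. Section 4 proves that consensus is reached, and Section 5 proves the obstruction for more regular controllers.

\section{Problem statement}

\subsection{Communication graph and reference generators}

The agents exchange information over a time-invariant directed graph with weights $a_{kj}\ge 0$. The graph is {\em connected} if some node has a path to all the others. As in \cite{IMC}, the desired behavior is described by an exosystem
\[
\dot w=s(w)=Sw+B\phi(w),\qquad w\in\Real^d,
\]
with output $Cw$, where $(S,B,C)$ is in prime form and $\phi$ is globally Lipschitz.

\begin{assumption}\label{a1}
The graph is connected, and the exosystem with an additive input is input-to-state stable relative to a compact invariant set $W$.
\end{assumption}

Agent $k$ runs the reference generator
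\begin{equation}\label{gen}
\dot w_k=s(w_k)+K\sum_{j=1}^N a_{kj}(Cw_j-Cw_k).
\end{equation}
By \cite[Proposition 1]{IMC} and its proof, under Assumption \ref{a1} the vector $K$ can be chosen so that the set $\{w_1=\cdots=w_N\in W\}$ is globally asymptotically stable and the differences $w_j-w_k$ decay exponentially, uniformly on compact sets of initial conditions. We fix such a $K$ and a compact set of initial conditions for (\ref{gen}), and call the resulting trajectories {\em admissible}. There are then a compact set $\bar W$ and a number $L_0>0$ such that
\begin{equation}\label{genest}
w_k(t)\in\bar W,\qquad |\dot w_k(t)-s(w_k(t))|\le L_0\exp(-t/L_0).
\end{equation}

\subsection{Problem formulation}

The agents are in the normal form treated in \cite{IMC},
\begin{equation}\label{agent}
\dot z_k=f_k(z_k,y_k),\qquad \dot y_k=q_k(z_k,y_k)+b_k(z_k,y_k)u_k,
\end{equation}
with $z_k\in\Real^{n_k-1}$, scalar $u_k,y_k$, and locally Lipschitz $f_k,q_k,b_k$. Their admissible initial conditions are $z_k(0)\in Z_k$, with $Z_k$ compact, and $|y_k(0)|\le R$. We take $R\ge1$ large enough to bound also $|Cw|$ and $|Cs(w)|$ on $\bar W$, and $|C\dot w_k|$ along admissible trajectories. Besides $R$, the designer knows three numbers $n$, $M\ge1$ and $\varepsilon\in(0,1]$ for which the following holds.

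\begin{assumption}\label{a2}
For each $k$, $n_k\le n$ and there is a compact set $\bar Z_k$ such that:

(i) for every admissible $w_k(\cdot)$ and every continuous $e(\cdot)$ with $|e(t)|\le\varepsilon+2R\exp(-t/\varepsilon)$, the solutions of $\dot z_k=f_k(z_k,Cw_k(t)+e(t))$ that start in $Z_k$ remain in $\bar Z_k$;

(ii) $|q_k|\le M$ and $b_k\ge 1/M$ on $\bar Z_k\times[-4R,4R]$.
\end{assumption}

The functions in (\ref{agent}), their Lipschitz constants and the sets $\bar Z_k$ are unknown. The zero dynamics may have several attractors, or chaotic ones. The problem is to find continuous, time-invariant, finite-dimensional local controllers such that, for {\em every} network satisfying Assumption \ref{a2}, the positive orbit of the set of admissible initial conditions is bounded and
\begin{equation}\label{goal}
\lim_{t\to\infty}|y_k(t)-y^\ast(t)|=0\quad\mbox{for all $k$},\qquad y^\ast=Cw_1 .
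\end{equation}
A continuous closed-loop system may have several solutions with the same initial condition. Our statements concern all of them.

\subsection{Structure of the local controllers}

Each local controller consists of (\ref{gen}) and of a regulator driven by $e_k=y_k-Cw_k$. All agents use the same regulator, so we drop the index $k$ from its variables. Set $D=d+n-1$ and $m=D+1$. The regulator is
\begin{equation}\label{reg}
\begin{array}{rcl}
\dot\eta_i&=&-\lambda_i(c)\,\eta_i+u,\qquad i=1,\ldots,m,\\
\dot c&=&\psi(c,e),\\
u&=&\gamma(c,\eta)-\kappa(c,e),
\end{array}
\end{equation}
with $\eta\in\Cplx^m$ and $c\in\Real$. Its real order is $2(d+n)+1$. For constant $c$ it has the form, and the order, of the regulator in \cite[Proposition 2]{IMC}.

We use the maximum norm on $\Cplx^m$ and the constants
\[
U=2M(M+R),\qquad \bar\kappa=2U+2MR/\varepsilon,\qquad \bar u=U+\bar\kappa .
\]
We let $H=\{\eta\in\Cplx^m:|\eta|\le\bar u\}$. The admissible initial conditions of (\ref{reg}) are $\eta(0)\in H$ and $c(0)$ in an arbitrary fixed compact interval.

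\section{A curve that contains an internal model of every agent}

We call {\em modulus} a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. A modulus is subadditive, and $\omega(\theta r)\le\theta\omega(r)$ for $\theta\ge1$.

For an integer $\ell\ge1$, the {\em level}, let ${\cal B}_\ell$ be the closed ball of radius $\ell$ in $\Real^D$. Let ${\cal P}_\ell$ be the set of pairs $p=(F,v)$ of $\ell$-Lipschitz maps $F:\Real^D\to\Real^D$ and $v:\Real^D\to[-U,U]$ that vanish outside ${\cal B}_\ell$. In the application, $F$ describes the exosystem together with the zero dynamics, and $v$ is the input that keeps the error at zero. The sets ${\cal P}_\ell$ increase with $\ell$ and are compact in the uniform norm.

Let $\Phi_t$ be the flow of $F$ and, for ${\rm Re}\,\mu>\ell$, define
\[
T_p(x,\mu)=\int_0^\infty \exp(-\mu t)\,v(\Phi_{-t}x)\,dt .
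\]
This function is continuous in $(p,x,\mu)$, holomorphic in $\mu$, and Lipschitz in $x$ with constant $\ell/({\rm Re}\,\mu-\ell)$. It satisfies
\begin{equation}\label{pde}
\frac{d}{dt}T_p(\Phi_tx,\mu)=-\mu T_p(\Phi_tx,\mu)+v(\Phi_tx).
\end{equation}
Let $\Lambda_\ell=\{\lambda\in\Cplx^m:|\lambda_i-\ell-2|\le1\mbox{ for all }i\}$. For $\lambda\in\Lambda_\ell$, the map
\[
\tau_{p,\lambda}(x)={\rm col}\,(T_p(x,\lambda_1),\ldots,T_p(x,\lambda_m))
\]
is $\ell$-Lipschitz and takes values in $H$. The results of \cite{AP,MPI} say that, for each smooth $p$ and almost every $\lambda$, $v$ is a continuous function of $\tau_{p,\lambda}$. We need a modulus of continuity that does not depend on $p$.

\begin{lemma}\label{l1}
For each $\ell$ there is a modulus $\omega_\ell$ with the following property. For every $p=(F,v)\in{\cal P}_\ell$ there is $\lambda\in\Lambda_\ell$ such that
\begin{equation}\label{mod}
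|v(x)-v(x')|\le\omega_\ell(|\tau_{p,\lambda}(x)-\tau_{p,\lambda}(x')|)\qquad\mbox{for all }x,x'\in{\cal B}_\ell .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Normalize the Lebesgue measure of $\Lambda_\ell$ to one. For $\sigma>0$ and $r\ge0$, let $E(p,\sigma,r)$ be the set of $\lambda\in\Lambda_\ell$ for which some $x,x'\in{\cal B}_\ell$ satisfy
\[
|v(x)-v(x')|\ge\sigma,\qquad |\tau_{p,\lambda}(x)-\tau_{p,\lambda}(x')|\le r .
\]
Since ${\cal B}_\ell$ is compact, the set of triplets $(p,r,\lambda)$ with $\lambda\in E(p,\sigma,r)$ is closed.

We first show that $E(p,\sigma,0)$ has measure zero, by the argument of Coron used in \cite{AP}. Set $\xi=(x,x')\in\Real^{2D}$ and $h(\xi,\mu)=T_p(x,\mu)-T_p(x',\mu)$. As $\mu\to+\infty$, $\mu h(\xi,\mu)$ tends to $v(x)-v(x')$. If this number is not zero, each zero of $h(\xi,\cdot)$ is therefore a simple zero of some derivative $h_i=\partial^ih/\partial\mu^i$, $i\ge0$. By Cauchy's formula, $h_i$ is locally Lipschitz in $(\xi,\mu)$. Near a point at which $h_{i+1}\ne0$, any two zeros $(\xi,\mu)$ and $(\xi',\mu')$ of $h_i$ satisfy, for some $A,A'>0$,
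\[
A|\mu-\mu'|\le|h_i(\xi,\mu)-h_i(\xi,\mu')|=|h_i(\xi',\mu')-h_i(\xi,\mu')|\le A'|\xi-\xi'| .
\]
Hence the zeros of $h$ with $v(x)\neq v(x')$ lie on countably many graphs of Lipschitz functions of $\xi$. It follows that $E(p,\sigma,0)$ is covered by countably many Lipschitz images of subsets of $\Real^{2D}$. These are null sets, because $2D<2m$.

Next, the measure of $E(p,\sigma,r)$ tends to zero with $r$, uniformly in $p$. Otherwise, by compactness, there would be $p_i\to p$ and $r_i\to0$ with the measures of $E(p_i,\sigma,r_i)$ bounded away from zero. The points that belong to infinitely many of these sets would form a set of positive measure, which by closedness is contained in $E(p,\sigma,0)$.

For each integer $i\ge1$, pick $r_i>0$ such that $E(p,1/i,r_i)$ has measure at most $2^{-i-1}$ for all $p$. For each $p$, some $\lambda$ lies outside all these sets. For this $\lambda$, (\ref{mod}) holds with
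\[
\omega_\ell(r)=r+\inf_{i\ge1}\Bigl(\frac1i+\frac{2Ur}{r_i}\Bigr).\qquad\triangleleft
\]

Let $\Gamma_\ell$ be the set of functions $\gamma:H\to[-U,U]$ such that $|\gamma(\eta)-\gamma(\eta')|\le\omega_\ell(|\eta-\eta'|)$. If (\ref{mod}) holds, the function
\[
\gamma(\eta)=\min\Bigl\{U,\ \min_{x\in{\cal B}_\ell}\bigl[v(x)+\omega_\ell(|\eta-\tau_{p,\lambda}(x)|)\bigr]\Bigr\}
\]
belongs to $\Gamma_\ell$ and satisfies $\gamma\circ\tau_{p,\lambda}=v$ on ${\cal B}_\ell$.

The set $\Lambda_\ell\times\Gamma_\ell$ is convex, and it is compact by the Arzel\`a--Ascoli theorem. Like any nonempty compact metric space, it is a continuous image of a Cantor set. Place this Cantor set inside $(3\ell+1,3\ell+2]$, with right end $3\ell+2$, and interpolate linearly on the gaps. We obtain in this way a continuous curve
\[
c\mapsto(\lambda(c),\gamma(c,\cdot))\in\Lambda_\ell\times\Gamma_\ell,\qquad c\in I_\ell=[3\ell,3\ell+2],
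\]
that fills the whole set, and that we take to be constant, with $\gamma\equiv U$, on $[3\ell,3\ell+1]$. We say that $c\in I_\ell$ {\em matches} $p$ at the point $x$ if
\[
\gamma(c,\tau_{p,\lambda(c)}(x))=v(x).
\]
By construction, {\em for every $p\in{\cal P}_\ell$ some $c^\ast\in[3\ell+1,3\ell+2]$ matches $p$ at all points of ${\cal B}_\ell$.}

Let $\Omega_\ell$ be a modulus such that, for $c,c'\in I_\ell$ and $\eta\in H$,
\begin{equation}\label{curve}
|\lambda(c)-\lambda(c')|+|\gamma(c,\eta)-\gamma(c',\eta)|\le\Omega_\ell(|c-c'|).
\end{equation}
For $c\in I_\ell$ define
\begin{equation}\label{design}
\psi(c,e)=\frac1\ell\,\Omega_\ell^{-1}\Bigl(\frac{|e|}{4R}\Bigr),\qquad
\kappa(c,e)=\sgn(e)\min\{\bar\kappa,\ g_\ell\,\omega_\ell(|e|)\},
\end{equation}
where the gains $g_\ell\ge\bar\kappa/\varepsilon$ will be fixed in Lemma \ref{l3}. Between $I_\ell$ and $I_{\ell+1}$, interpolate $\lambda,\gamma,\psi,\kappa$ linearly in $c$. For $c\le3$, use their values at $c=3$. Extend $\gamma$ to $\eta\notin H$ by projecting onto $H$.

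All functions in (\ref{reg}) are now continuous. For every $c$ we have ${\rm Re}\,\lambda_i\ge2$, $|\gamma|\le U$, $|\kappa|\le\bar\kappa$ and $0\le\psi\le|e|$. Moreover $\psi>0$ if $e\ne0$, and $\kappa=\bar\kappa\,\sgn(e)$ if $|e|\ge\varepsilon$.

\section{Achieving consensus in a network of unknown agents}

\begin{theorem}\label{t1}
Suppose Assumption \ref{a1} holds. The gains $g_\ell$ can be chosen, depending only on $d,n,R,M,\varepsilon$, so that for every network satisfying Assumption \ref{a2} the closed-loop system (\ref{gen}), (\ref{agent}), (\ref{reg}) has the following properties.

(a) The positive orbit of the set of admissible initial conditions is bounded. On it $|u_k|\le\bar u$, and $|e_k(t)|\le\varepsilon$ for $t\ge\varepsilon$.

(b) Every solution with admissible initial condition satisfies (\ref{goal}).

(c) For each $\sigma>0$, the total time during which $|e_k(t)|\ge\sigma$ is bounded uniformly over these solutions. $\triangleleft$
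\end{theorem}

\begin{corollary}\label{c1}
Suppose Assumption \ref{a1} holds. Consider nominal agents (\ref{agent}) with $b_k>0$ that satisfy the weak minimum-phase hypothesis of \cite{IMC}: the system formed by (\ref{gen}) and $\dot z_k=f_k(z_k,Cw_k)$ has a compact asymptotically stable set whose domain of attraction contains the admissible initial conditions. Then there are a regulator (\ref{reg}), compact sets $\bar Z_k$ and $\delta_0>0$ such that (a)--(c) hold whenever $f_k,q_k,b_k$ are replaced by locally Lipschitz functions that differ from them by at most $\delta_0$ on $\bar Z_k\times[-4R,4R]$. $\triangleleft$
\end{corollary}

The proofs concern one agent at a time. Along a solution, set
\[
{\cal E}_\ell(t)=\exp(-t/\ell)+\max_{0\le t'\le t}\exp(-(t-t')/\ell)\,|e(t')| .
\]

\noindent{\em Definition.} A solution {\em fits} $p=(F,v)\in{\cal P}_\ell$ {\em at level} $\ell$ if there are a locally Lipschitz $x:[0,\infty)\to{\cal B}_\ell$ and an $\ell$-Lipschitz $\beta:[0,\infty)\to[1/\ell,\ell]$ such that, almost everywhere,
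\begin{equation}\label{fit}
|\dot x-F(x)|+|\dot e-\beta\,(u-v(x))|\le\ell\,{\cal E}_\ell .
\end{equation}
A solution that fits $p$ at one level does so at all higher levels.

\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2}, every maximal solution with admissible initial condition is defined on $[0,\infty)$ and satisfies $z_k\in\bar Z_k$, $\eta\in H$,
\begin{equation}\label{apriori}
|e(t)|\le\max\{\varepsilon,\ 2R(1-t/\varepsilon)\},
\end{equation}
\begin{equation}\label{sat}
\frac{d|e|}{dt}\le-|e|\qquad\mbox{whenever $e\neq0$ and }\kappa(c,e)=\bar\kappa\,\sgn(e).
\end{equation}
For each agent there are $\ell$ and $p\in{\cal P}_\ell$ such that all these solutions fit $p$ at level $\ell$.
\end{lemma}

\noindent{\bf Proof.} Since $|u|\le\bar u$ and ${\rm Re}\,\lambda_i\ge2$, the set $H$ is invariant. We have $|e(0)|\le2R$. As long as $e$ obeys the bound in Assumption \ref{a2}(i), $z_k\in\bar Z_k$ and $|y_k|\le4R$. During that time, if $e\ne0$ and $\kappa=\bar\kappa\,\sgn(e)$, then
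\[
\frac{d|e|}{dt}\le M+R-\frac{\bar\kappa-U}{M}\le-\frac{2R}{\varepsilon}.
\]
This gives (\ref{apriori}) and (\ref{sat}). The bound (\ref{apriori}) is strictly below the one in Assumption \ref{a2}(i), which is therefore never reached. As $0\le\dot c\le2R$, there is no finite escape time.

Take $x=(w_k,z_k)$, completed by zeros if $n_k<n$, and $\beta=b_k(z_k,y_k)$. On $\bar W\times\bar Z_k$ define
\begin{equation}\label{model}
F(w,z)={\rm col}\,(s(w),f_k(z,Cw)),\qquad v(w,z)=\frac{Cs(w)-q_k(z,Cw)}{b_k(z,Cw)} .
\end{equation}
These maps are Lipschitz and $|v|\le U/2$. Lipschitz extension, truncation of $v$ and a cut-off turn them into an element $p$ of some ${\cal P}_\ell$. The function $\beta$ is bounded, at least $1/M$, and Lipschitz, because $\dot z_k$ and $\dot y_k$ are bounded. Finally,
\begin{eqnarray*}
\dot e-\beta(u-v(x))&=&[q_k(z_k,y_k)-q_k(z_k,Cw_k)]-C[\dot w_k-s(w_k)]\\
&&+\;[b_k(z_k,y_k)-b_k(z_k,Cw_k)]\,v(x).
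\end{eqnarray*}
By (\ref{genest}), this expression and $\dot x-F(x)$ are bounded by a constant times $|e|+\exp(-t/L_0)$. None of the constants depends on the solution, so (\ref{fit}) holds for large $\ell$. $\triangleleft$

\medskip
The next lemma shows that a matching value of $c$ cannot be reached from below.

\begin{lemma}\label{l3}
For each $\ell$ there is a choice of $g_\ell$, depending only on $\ell,R,M,\varepsilon$, with the following property. Let a solution as in Lemma \ref{l2} fit $p$ at level $\ell$, let $c(t_0)=3\ell$, and let $c^\ast\in[3\ell+1,3\ell+2]$ match $p$ at $x(t)$ for all $t$. Then
\begin{equation}\label{trap}
c(t)<c^\ast\quad\mbox{and}\quad|e(t)|<4R\,\Omega_\ell(c^\ast-c(t))\qquad\mbox{for all }t\ge t_0 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Set $r=c^\ast-c$ and $\rho=\Omega_\ell(r)$. At $t_0$ we have $\rho\ge r\ge1$ and $|e|\le2R$, so both inequalities hold. Suppose that $t_1>t_0$ is the first time at which one of them fails.

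On $[t_0,t_1]$ we have $c\in I_\ell$, and (\ref{design}) gives $\dot r\ge-r/\ell$. Thus $r(t_1)>0$, and therefore $|e(t_1)|=4R\rho(t_1)$. By concavity of $\Omega_\ell$,
\begin{equation}\label{slow}
\rho(t')\le\exp((t-t')/\ell)\,\rho(t),\qquad t_0\le t'\le t\le t_1 .
\end{equation}
In particular $\rho(t)\ge\exp(-(t-t_0)/\ell)$. Using $|e|\le2R$ before $t_0$ and $|e|\le4R\rho$ afterwards, we obtain
\begin{equation}\label{E}
{\cal E}_\ell(t)\le5R\,\rho(t),\qquad t\in[t_0,t_1].
\end{equation}
Below, $A_1,A_2,A_3\ge1$ are constants that depend only on $\ell,R,M,\varepsilon$. In particular they do not depend on $g_\ell$.

Write $\lambda^\ast=\lambda(c^\ast)$ and $\tau=\tau_{p,\lambda^\ast}$. Compare $x(t+h)$ with $\Phi_hx(t)$ for small $h$. Since $\tau$ is $\ell$-Lipschitz, (\ref{pde}) gives, almost everywhere,
\[
\Bigl|\frac d{dt}\tau_i(x)+\lambda_i^\ast\tau_i(x)-v(x)\Bigr|\le\ell\,|\dot x-F(x)|\le\ell^2{\cal E}_\ell .
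\]
From (\ref{fit}) we also have
\[
\Bigl|\frac d{dt}\frac e\beta-u+v(x)\Bigr|\le\ell^2{\cal E}_\ell+\ell^3|e| .
\]
Set $\chi_i=\eta_i-\tau_i(x)-e/\beta$. In the derivative of $\chi_i$ the terms $u$ and $v(x)$ cancel. By (\ref{curve}) and (\ref{E}),
\[
|\dot\chi_i+\lambda_i^\ast\chi_i|\le|\lambda_i^\ast-\lambda_i(c)|\,|\eta_i|+|\lambda_i^\ast|\,\ell|e|+2\ell^2{\cal E}_\ell+\ell^3|e|\le A_1\rho .
\]
We take $A_1$ so large that also $|\chi_i(t_0)|\le A_1$. Since ${\rm Re}\,\lambda_i^\ast\ge2$, variation of constants and (\ref{slow}) yield $|\chi_i|\le2A_1\rho$. Hence $|\eta-\tau(x)|\le A_2\rho$ on $[t_0,t_1]$. The matching property now gives
\begin{eqnarray*}
|\gamma(c,\eta)-v(x)|&\le&|\gamma(c,\eta)-\gamma(c^\ast,\eta)|+|\gamma(c^\ast,\eta)-\gamma(c^\ast,\tau(x))|\\
&\le&\rho+\omega_\ell(A_2\rho)\ \le\ (1+A_2)\,\omega_\ell(\rho).
\end{eqnarray*}

On some interval $[t_2,t_1]$ with $t_0\le t_2<t_1$ we have $|e|\ge\rho$. There, the last estimate together with (\ref{fit}) and (\ref{E}) implies, almost everywhere,
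\[
\frac{d|e|}{dt}\le-\frac{|\kappa(c,e)|}{\ell}+A_3\,\omega_\ell(|e|).
\]
Choose $g_\ell=\max\{\bar\kappa/\varepsilon,\ \ell(A_3+1)\}$. When $\kappa$ is not saturated, the right-hand side is at most $-|e|$. When it is saturated, (\ref{sat}) gives the same bound on $d|e|/dt$. Therefore, by (\ref{slow}),
\[
|e(t_2)|\ge\exp(t_1-t_2)\,4R\rho(t_1)\ge4R\rho(t_2),
\]
which contradicts the definition of $t_1$. $\triangleleft$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} Fix the gains as in Lemma \ref{l3}. For a given agent, take $\ell$ and $p$ from Lemma \ref{l2}, and increase $\ell$ so that $3\ell$ exceeds all admissible values of $c(0)$. Some $c^\ast\in[3\ell+1,3\ell+2]$ matches $p$ on ${\cal B}_\ell$. Either $c$ never reaches $3\ell$, or Lemma \ref{l3} applies. In both cases the nondecreasing function $c$ stays in $[c_0,3\ell+2]$, where $c_0$ is the least admissible initial value. With Lemma \ref{l2}, this proves (a).

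For $0<\sigma\le2R$, let $\psi_\sigma>0$ be the minimum of $\psi$ for $c\in[c_0,3\ell+2]$ and $\sigma\le|e|\le2R$. The set of times at which $|e|\ge\sigma$ has measure at most $(3\ell+2-c_0)/\psi_\sigma$, which proves (c). Since $\dot e$ is bounded, (c) implies $e(t)\to0$. As $w_k-w_1\to0$, (b) follows. $\triangleleft$

\medskip
\noindent{\bf Proof of Corollary \ref{c1}.} It suffices to verify Assumption \ref{a2} with numbers that are common to all perturbed agents. By the converse Lyapunov theorem \cite{TP}, the nominal system in the statement has a smooth function $V\ge0$, proper on the domain of attraction, with $\dot V\le-V$. Let $V_0\ge1$ bound $V$ on the admissible initial conditions, and let $\bar Z_k$ be the projection of the compact set $\{V\le V_0+1\}$ on the $z_k$ coordinates. While in that set, a perturbed solution driven by $e(\cdot)$ as in Assumption \ref{a2}(i) satisfies
\[
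\dot V\le-V+A(\delta_0+\varepsilon+2R\exp(-t/\varepsilon)),
\]
with $A$ determined by the nominal agent. If $A(\delta_0+\varepsilon)\le1$ and $2AR\varepsilon<1$, then $V$ remains below $V_0+1$. This gives (i), and (ii) holds for small $\delta_0$ and large $M$. $\triangleleft$

\medskip
Property (c) bounds the duration of the excursions of the error, not the time at which they occur. The formulation in \cite{IMC} asks in addition for convergence that is uniform in the initial conditions. We obtain it in the following case.

\begin{proposition}\label{p1}
Let Assumption \ref{a1} hold and let $L\ge1$. Suppose the exosystem has a periodic solution $w^\circ$ such that every admissible trajectory satisfies $|w_k(t)-w^\circ(t+\theta)|\le L\exp(-t/L)$ for some $\theta$. Consider the agents that satisfy Assumption \ref{a2} with $\bar Z_k$ in the ball of radius $L$, for which $f_k,q_k,b_k$ are bounded by $L$ and $L$-Lipschitz on $\bar Z_k\times[-4R,4R]$, and
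\[
(z-z')^T(f_k(z,y)-f_k(z',y))\le-|z-z'|^2/L\qquad\mbox{for all $z,z'$ and }|y|\le4R .
\]
There is a level $\ell$, common to all these agents, such that with $c(0)=3\ell$ the convergence in (\ref{goal}) is, for each network, uniform in all the other admissible initial conditions. $\triangleleft$
\end{proposition}

\noindent{\bf Proof.} The period map of $\dot z=f_k(z,Cw^\circ(t))$ is a contraction, so this equation has a periodic solution $z^\circ$. With $w^\circ$ and $z^\circ$ evaluated at $t+\theta$,
\[
\frac d{dt}|z_k-z^\circ|\le-|z_k-z^\circ|/L+L\,(|e|+L\exp(-t/L)).
\]
Taking $e\equiv0$ in Assumption \ref{a2}(i) shows that $z^\circ$ lies in $\bar Z_k$. For $\ell\ge2L$, the inequality bounds $|z_k-z^\circ|$ by ${\cal E}_\ell$ times a constant that depends only on $L$. Hence, as in Lemma \ref{l2}, all solutions fit the model (\ref{model}) at a level $\ell$ common to all the agents considered, now with the periodic function $x(t)=(w^\circ,z^\circ)(t+\theta)$.

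The set of $c\in I_\ell$ that match $p$ on this periodic orbit is closed and nonempty. It does not meet $[3\ell,3\ell+1]$, where $\gamma\equiv U>|v|$. Let $c^\ast$ be its least element. By (\ref{trap}), it is enough to show that $c(t)\to c^\ast$ uniformly.

If not, there are $c'<c^\ast$, times $t_i\to\infty$ and solutions with $c(t_i)\le c'$. Since $c$ is monotone, $[t_i/2,t_i]$ contains intervals of length tending to infinity on which the increment of $c$ tends to zero. Move the time origin to their midpoints and pass to a locally uniform limit of $(x,\beta,e,\eta,c)$. In the limit $c$ is a constant $\bar c\le c'$, hence $e\equiv0$, and the shifted functions ${\cal E}_\ell$ tend to zero. Integrating (\ref{fit}) and passing to the limit gives $\gamma(\bar c,\eta)=u=v(x)$ on $\Real$. The only bounded solution on $\Real$ of $\dot\eta_i=-\lambda_i(\bar c)\eta_i+v(x)$ is $T_p(x,\lambda_i(\bar c))$. Thus $\bar c$ matches $p$ on the whole orbit, contrary to the choice of $c^\ast$. $\triangleleft$

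\section{Loss of consensus under more regular controllers}

We now consider any $N\ge2$ agents (\ref{agent}), without Assumptions \ref{a1} and \ref{a2}, and any finite-dimensional controller
\begin{equation}\label{any}
\dot\xi=\varphi(\xi,z,y),\qquad u=\alpha(\xi,z,y),
\end{equation}
where $z,y,u$ collect the variables of all agents. This includes diffusively coupled local controllers, as well as centralized state feedback. Let $\nu$ be the dimension of the closed-loop system. We perturb one agent only, replacing $q_1(z_1,y_1)$ by $q_1(z_1,y_1)+\delta(y_1)$.

We say that a continuous function $\delta$ is {\em tolerated} if the perturbed system has at least one bounded solution on $[0,\infty)$ along which $y_1-y_2\to0$ while $\dot y_1$ does not tend to zero. Neither the initial condition nor the consensus trajectory is prescribed.

\begin{theorem}\label{t2}
(a) If $\varphi$ and $\alpha$ are locally Lipschitz, the tolerated polynomials of degree at most $\nu$ form a set of Lebesgue measure zero.

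(b) Let $i\ge1$ be an integer. If $\varphi$ and $\alpha$ are locally H\"older with exponent $a\in(i/(i+1),1]$, the tolerated functions form a meager subset of the Banach space $C^i_b(\Real)$ of functions with bounded continuous derivatives of orders $0,\ldots,i$. $\triangleleft$
\end{theorem}

\noindent{\bf Proof.} Let $X\in\Real^{\nu-1}$ collect all closed-loop states except $y_1$. Substitution of $y_2$ for $y_1$ in their equations gives a system $\dot X=G(X)$ that does not depend on $\delta$. Let $G_y$ be the component of $G$ that corresponds to $y_2$. With the same substitution, set $Q(X)=G_y(X)-q_1-b_1u_1$. The maps $G$ and $Q$ are locally H\"older with exponent $a$, where $a=1$ in case (a).

Let $\delta$ be tolerated. Shift the corresponding solution by times that tend to infinity and at which $|\dot y_1|$ is bounded away from zero. A subsequence converges to a solution on $\Real$ with $y_1\equiv y_2$ and $\dot y_2(0)\ne0$. Along it,
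\[
\dot X=G(X),\qquad\delta(y_2)=Q(X).
\]
Near $t=0$ we can take $y=y_2$ as the independent variable. Thus, for some nondegenerate compact interval $J$ with rational ends and some integer $l$, the restriction $\delta|_J$ belongs to the set ${\cal S}_{J,l}$ of functions $Q\circ X$, where
\begin{equation}\label{red}
\frac{dX}{dy}=\frac{G(X)}{G_y(X)},\qquad|X|\le l,\qquad|G_y(X)|\ge1/l\qquad\mbox{on }J .
\end{equation}
There are countably many such sets. They do not depend on $\delta$, and they are compact in $C(J)$ by the Arzel\`a--Ascoli theorem. Fix one of them. We use the maximum norm, and let $A>0$ be a H\"older constant of $G/G_y$ and of $Q$ on the compact set of states allowed in (\ref{red}).

If $a=1$, Gronwall's inequality shows that $Q\circ X$ is a Lipschitz function of the value of $X$ at the left end of $J$. Hence ${\cal S}_{J,l}$ has Hausdorff dimension at most $\nu-1$. The polynomials of degree at most $\nu$ form a subspace of $C(J)$ of dimension $\nu+1$, and (a) follows.

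For (b) we compare metric entropies, in the manner of \cite{KT}. Partition $\Real^{\nu-1}$ into half-open cubes of small side $r$, and $J$ into steps of length $r^{1-a}/(2A)$, the last one possibly shorter. Two solutions of (\ref{red}) that are in the same cube at the beginning of a step stay within $2r$ during the step. So, once the cube at the beginning of a step is given, at most $3^{\nu-1}$ cubes are possible at its end. It follows that ${\cal S}_{J,l}$ is covered by
\[
\exp\bigl(O(r^{a-1}+\ln(1/r))\bigr)
\]
sets of diameter at most $\sigma=A(2r)^a$. Since $(1-a)/a<1/i$, this number is $\exp(o(\sigma^{-1/i}))$.

On the other hand, consider any ball in $C^i_b(\Real)$. For a suitable $A'>0$ and small $\sigma$, we can place in $J$ at least $A'\sigma^{-1/i}$ disjoint bumps of height $2\sigma$, any subset of which can be added to the center without leaving the ball. This yields at least $2^{A'\sigma^{-1/i}}$ functions at mutual distance $2\sigma$ on $J$. For small $\sigma$ their restrictions cannot all lie in ${\cal S}_{J,l}$. The closed set $\{\delta:\delta|_J\in{\cal S}_{J,l}\}$ therefore has empty interior, which proves (b). $\triangleleft$

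\medskip
In particular, suppose that $N\geq2$ and that $\dot y^\ast$ does not tend to zero for some admissible initial condition. Then no controller (\ref{any}) that is locally H\"older with exponent larger than $1/2$ can replace the one in Corollary \ref{c1}.

\section{Conclusions}

For agents of relative degree one that satisfy the bounds of Assumption \ref{a2}, one additional state frees the design of \cite{IMC} from any knowledge of the agents' equations. The controllers remain continuous, time-invariant and finite-dimensional, and consensus remains exact. By Section 5, the same robustness on a trajectory whose velocity does not tend to zero cannot be had with locally Lipschitz controllers of any finite order.

Uniform convergence has been proved only under the hypotheses of Proposition \ref{p1}. We have not claimed Lyapunov stability of the zero-error set, and persistent measurement noise may make the state $c$ drift. We do not know whether a continuous finite-dimensional controller can combine this robustness with asymptotic stability, or whether some H\"older exponent not exceeding $1/2$ suffices.

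\end{document}
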